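\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Sym}{\mathrm{Sym}_p}
\newcommand{\RQ}{\mathrm{RQAIC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\allowdisplaybreaks

\title[Optimal bias correction in SEM for diffusion processes]{An information criterion with bias of optimal order for arbitrary structural equation models for diffusion processes}
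\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Akaike-type criteria in structural equation modeling (SEM) for a diffusion process observed $n$ times on a fixed interval. Kusano and Uchida proved that the quasi-AIC has bias $o(1)$ for a correctly specified, identifiable model of full rank with an interior true parameter. We remove all four conditions and determine the optimal order of the bias. With a data-driven penalty, the bias is $O(1/n+d/\sqrt n)$ uniformly over compact candidate models, where $d$ is the distance from the true volatility matrix to the model. If the law of the initial value is unknown, no statistic achieves a smaller order. For regular models the new criterion equals the quasi-AIC up to $o_p(1)$, whereas in general the bias of the quasi-AIC can grow like $\sqrt n$. Examples and an ergodic version are included.
\end{abstract}
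\maketitle

\section{Introduction}

This paper is concerned with estimating the predictive risk of a structural equation model whose latent variables are diffusion processes. We begin with the process generating the data, which follows Kusano and Uchida \cite{KU}. Two observable processes, of dimensions $p_1$ and $p_2$, are linked to latent processes by
\begin{align*}
\X_{1,t}=\Lambda_{x_1,0}\xi_t+\delta_t,\qquad
\X_{2,t}=\Lambda_{x_2,0}\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf{B}_0\eta_t+\Gamma_0\xi_t+\zeta_t,
\end{align*}
where the coefficient matrices are constant and $\I-\mathbf{B}_0$ is invertible. The stacked process $Y=(\xi^\top,\delta^\top,\varepsilon^\top,\zeta^\top)^\top$ solves
\begin{align}
\dd Y_t=B(Y_t)\dd t+\bS\,\dd W_t \label{sde}
\end{align}
on a stochastic basis $(\Omega,\mathscr F,\{\mathscr F_t\},\PP)$, with a standard Wiener process $W$ and an $\mathscr F_0$-measurable initial value. Eliminating $\eta$, we can write the $p=p_1+p_2$ observable coordinates as $\X_t=\Lambda Y_t$ for a constant matrix $\Lambda$. Their volatility matrix
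\begin{align*}
\Sigma_0=\Lambda\bS\bS^\top\Lambda^\top
\end{align*}
is assumed to be positive definite. In \cite{KU} the four blocks of $Y$ are independent and $Y_0$ is non-random; neither restriction is needed here. The data are $\X_n=(\X_{t_i})_{0\le i\le n}$, where $t_i=ih_n$, $h_n=T/n$ and $T$ is fixed.

Each candidate, Model $m\in\{1,\dots,M\}$, expresses the loading matrices and the latent volatilities through a parameter $\theta_m\in\Theta_m\subset\mathbb R^{q_m}$, and thus yields a volatility matrix $\Sigma_m(\theta_m)$ for $\X$. We require only that $\Theta_m$ be compact and that $\Sigma_m(\cdot)$ be continuous and positive definite. Put
\begin{align*}
\cS_m=\{\Sigma_m(\theta_m):\theta_m\in\Theta_m\},\qquad d_m=\min_{\Sigma\in\cS_m}|\Sigma-\Sigma_0|.
\end{align*}
Model $m$ is correctly specified when $d_m=0$.

Akaike-type criteria for discretely observed stochastic differential equations were developed by Uchida \cite{U} and Eguchi and Masuda \cite{EM}, among others. For SEM, Kusano and Uchida \cite{KU} showed that the quasi-AIC (QAIC), whose penalty is $2q_m$, has bias $o(1)$. They later extended this result to jump-diffusion processes \cite{KUjump} and studied Bayesian criteria \cite{KUbic,KUjumpbic}. Both unbiasedness theorems concern a correctly specified, identifiable model with non-singular information, and neither gives a rate. These conditions are restrictive in model selection. A candidate with too few factors is misspecified, one with too many is typically not identifiable, and a vanishing path coefficient can destroy identifiability.

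More is known for independent observations. Takeuchi \cite{Tak} corrected AIC for smooth misspecified models, and Stone \cite{St} related that correction to cross-validation. Under regularity conditions, Yanagihara et al.\ \cite{YTM} and Yanagihara and Fujisawa \cite{YF} reduced the bias of cross-validation to higher order. Drton \cite{Dr} described singularities of factor models, and Watanabe \cite{Wa} treated Bayesian prediction in singular models. For maximum likelihood at singular and boundary points, Mitchell et al.\ \cite{MAR} derived a generalized AIC. Its penalty depends on the unknown true parameter, and they point out that the plug-in version is in general not consistent for its target at such points.

We construct a criterion, RQAIC, that is computed from the data alone and satisfies
\begin{align*}
|\text{bias}|\le C\Bigl(\frac1n+\frac{d_m}{\sqrt n}\Bigr)
\end{align*}
for every candidate. The constant does not depend on the geometry of $\cS_m$, so the bound also covers true values that approach a singularity as $n$ grows. We prove that neither term can be reduced by any statistic when the initial law is unknown. Under the conditions of \cite{KU}, RQAIC and QAIC differ by $o_p(1)$, and the remainder in Theorem 1 of \cite{KU} is sharpened to $O(1/n)$.

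The penalty is a leave-one-out score for randomly rotated increments. For an exactly Wishart matrix, generating Gaussian pseudo-observations in this way and cross-validating on them is due to Dharamshi et al.\ \cite{Dh}, who build on Lindqvist and Taraldsen \cite{LT}. Here the unknown drift destroys the Wishart law, and the estimator may be discontinuous. Our main technical step is therefore to approximate the law of the realized covariance by a Wishart law with relative error of order $h_n$, with control of the gradient of that error. Related second-order Edgeworth expansions are given by Dalalyan and Yoshida \cite{DY} and Podolskij and Yoshida \cite{PY}. The lower bound starts from the classical fact that an expectation is affine in the underlying law; compare Bickel and Lehmann \cite{BL}.

Section 2 fixes notation and assumptions, and Section 3 defines the criterion and states the results. Examples are worked out in Section 4, and Section 5 contains the proofs. The Appendix deals with long observation periods.

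\section{Notation and assumptions}

For vectors, matrices and tensors, $|\cdot|$ is the Euclidean norm. We write $x^{\otimes2}=xx^\top$ and $A[A']=\tr(AA'^\top)$. The space of symmetric $p\times p$ matrices is $\Sym$, the identity matrix is $\I$, and $\|\cdot\|_L$ is the $L^L(\PP)$-norm. With $\Delta_i\X=\X_{t_i}-\X_{t_{i-1}}$, set
\begin{align*}
\Q=\frac1T\sum_{i=1}^n(\Delta_i\X)^{\otimes2},\qquad \bar\Sigma=\E[\Q],\qquad
D(\Sigma,A)=\log\det\Sigma+\Sigma^{-1}[A].
\end{align*}
For $A\in\Sym$, let $\hat\Sigma_m(A)$ be a minimizer of $D(\cdot,A)$ over $\cS_m$. Ties are broken by an arbitrary Borel rule.

The following assumption involves constants $C_0$ and $(\mu_L)_{L\ge1}$.
\begin{enumerate}
\item[\textbf{[A]}]
\begin{enumerate}
\item $B$ is of class $C^4$, $|B(0)|\le C_0$, $|\nabla B|\le C_0$, and $|\nabla^jB(y)|\le C_0(1+|y|)^{C_0}$ for $j=2,3,4$.
\item $\|Y_0\|_L\le\mu_L$ for all $L\ge1$.
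\item $|\Lambda|,|\bS|,|\Sigma_0^{-1}|\le C_0$, and $|\Sigma|,|\Sigma^{-1}|\le C_0$ for all $m$ and all $\Sigma\in\cS_m$.
\end{enumerate}
\end{enumerate}

\begin{remark}
Assumption [A] of \cite{KU} implies (a) and (b) for some constants. By compactness, (c) always holds for some $C_0$. The constants are named only to express uniformity.
\end{remark}

\section{RQAIC of SEM for diffusion processes}

The Gaussian quasi-likelihood of Model $m$ is given by
\begin{align*}
-2\log\mathrm L_{m,n}(\X_n,\theta_m)=np\log(2\pi h_n)+nD\bigl(\Sigma_m(\theta_m),\Q\bigr).
\end{align*}
Let $\hat\theta_{m,n}$ be a maximizer with $\Sigma_m(\hat\theta_{m,n})=\hat\Sigma_m(\Q)$, and let $\Z_n$ be an independent copy of $\X_n$. As in \cite{KU}, the quantity to be estimated is
\begin{align}
\begin{split}
\mathrm R_{m,n}&=-2\E_{\X_n}\E_{\Z_n}\bigl[\log\mathrm L_{m,n}(\Z_n,\hat\theta_{m,n})\bigr]\\
&=np\log(2\pi h_n)+n\E\bigl[D(\hat\Sigma_m(\Q),\bar\Sigma)\bigr].
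\end{split}\label{risk}
\end{align}

Let $n>p$, and let $v$ consist of the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt n$ in $\mathbb R^n$, independent of the data. For a positive semidefinite matrix $A$, put
\begin{align*}
A^+=(A^{1/2}v)^{\otimes2},\qquad A^-=\frac{nA-A^+}{n-1}.
\end{align*}
Both matrices are positive semidefinite, and $\E_v[A^+]=A$, where $\E_v$ integrates over $v$ only. We define the penalty
\begin{align}
\hat q_{m,n}=\frac n2\,\E_v\Bigl[D\bigl(\hat\Sigma_m(\Q^-),\Q^+\bigr)-D\bigl(\hat\Sigma_m(\Q),\Q^+\bigr)\Bigr] \label{qhat}
\end{align}
and the rotated quasi-Akaike information criterion
\begin{align*}
\RQ(\X_n,m)=-2\log\mathrm L_{m,n}(\X_n,\hat\theta_{m,n})+2\hat q_{m,n}.
\end{align*}
Our main result is as follows.

\begin{theorem}\label{main}
Under [A], for all $m$ and all $n>p$,
\begin{align*}
\Bigl|\E\bigl[\RQ(\X_n,m)\bigr]-\mathrm R_{m,n}\Bigr|\le C\Bigl(\frac1n+\frac{d_m}{\sqrt n}\Bigr),
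\end{align*}
where $C$ depends only on $C_0$, $(\mu_L)$, $T$ and the dimensions of $\X$, $Y$ and $W$.
\end{theorem}

\begin{remark}
The true model and the candidate may vary with $n$. The set $\cS_m$ may also be a union of several SEMs, in which case the penalty accounts for searching among them. Replacing $\E_v$ by an average over finitely many independent draws does not change the expectation, so Theorem \ref{main} holds for this Monte Carlo version, which costs one refit per draw. We make no claim about the variance of $\hat q_{m,n}$, which can take large values near a discontinuity of $\hat\Sigma_m$.
\end{remark}

We next compare RQAIC with $\mathrm{QAIC}(\X_n,m)=-2\log\mathrm L_{m,n}(\X_n,\hat\theta_{m,n})+2q_m$. The bias of QAIC equals $2(q_m-b_{m,n})$, where
\begin{align*}
b_{m,n}=\E_{\X_n}\Bigl[\log\mathrm L_{m,n}(\X_n,\hat\theta_{m,n})-\E_{\Z_n}\bigl[\log\mathrm L_{m,n}(\Z_n,\hat\theta_{m,n})\bigr]\Bigr].
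\end{align*}
Two contrasting situations are considered.
\begin{enumerate}
\item[\textbf{[B1]}] The equation $\Sigma_m(\theta_m)=\Sigma_0$ has exactly one solution $\theta_{m,0}$. This point is interior to $\Theta_m$, the map $\Sigma_m(\cdot)$ is $C^4$ near it, and the Jacobian there has rank $q_m$.
\item[\textbf{[B2]}] $D(\cdot,\Sigma_0)$ has more than one minimizer over $\cS_m$.
\end{enumerate}
Condition [B1] holds in the setting of Theorem 1 of \cite{KU}, which states that $b_{m,n}\to q_m$.

\begin{theorem}\label{compare}
Assume [A], and fix the true model and Model $m$. Then $\hat q_{m,n}\ge0$, and the following hold.
\begin{enumerate}
\item[(a)] Under [B1], $b_{m,n}=q_m+O(1/n)$ and $\hat q_{m,n}\stackrel{p}{\longrightarrow}q_m$.
\item[(b)] Under [B2], $\liminf_{n}b_{m,n}/\sqrt n>0$.
\end{enumerate}
\end{theorem}

To show that Theorem \ref{main} is sharp, we allow the statistician to know everything except the initial law. Fix $\Lambda$ and $\bS$, let $B(y)=-y$, and let $\mathcal P$ be the family of laws obtained as $Y_0$ ranges over all distributions on the closed unit ball. Assumption [A] holds uniformly on $\mathcal P$. Define the minimax bias
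\begin{align*}
\beta_{m,n}=\inf_F\sup_{P\in\mathcal P}\bigl|\E_P[F(\X_n)]-\mathrm R_{m,n}(P)\bigr|,
\end{align*}
where $F$ runs over all statistics that are integrable under every $P\in\mathcal P$.

\begin{theorem}\label{lower}
\begin{enumerate}
\item[(a)] If $\cS_m$ is connected, contains $\Sigma_0$ and is not a single point, then $\liminf_n n\beta_{m,n}>0$.
\item[(b)] Under [B2], $\liminf_n\sqrt n\,\beta_{m,n}>0$.
\item[(c)] There are $c>0$, $C_0$ and $n_0$ such that, for all $n\ge n_0$ and $d\in[0,1]$, some model satisfying [A] has $d_m\le d$ and
\begin{align*}
\beta_{m,n}\ge c\Bigl(\frac1n+\frac d{\sqrt n}\Bigr).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
By (a) and (b), RQAIC has the minimax order of bias for each individual model of these two types. Part (a) includes the regular models of \cite{KU}, so higher-order corrections like those of \cite{YTM,YF} cannot hold uniformly on $\mathcal P$. The proof uses a two-point initial law. We do not claim the lower bound when only non-random initial values are allowed.
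\end{remark}

Finally, let $\hat m_n$ minimize $\RQ(\X_n,m)$ over $m$. The next statement is a quantitative counterpart of Theorem 2 of \cite{KU}, and it does not require a unique optimal parameter.

\begin{theorem}\label{select}
Assume [A] and that some candidate is correctly specified. Then every model with $d_m>0$ satisfies
\begin{align*}
\PP(\hat m_n=m)\le\frac{C}{nd_m^2},
\end{align*}
where $C$ depends on the same quantities as in Theorem \ref{main}.
\end{theorem}

\section{Examples}

\subsection{True model}
Let $p_1=p_2=2$, let $\xi$ and $\eta$ be scalar, and take $\Lambda_{x_1,0}=\Lambda_{x_2,0}=(1,1)^\top$, $\mathbf B_0=\Gamma_0=0$ and $\bS=\I$. The drift is arbitrary subject to [A]. Then
\begin{align*}
\Sigma_0=\begin{pmatrix}R&0\\0&R\end{pmatrix},\qquad R=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
\end{align*}

\subsection{Competing models}

\subsubsection{Model 1}
The second loading of each factor, the path coefficient from $\xi$ to $\eta$ and the six latent variances are free in a small closed box around their true values. The first block of $\Sigma_0$ is reproduced by the loading $s$, the factor variance $1/s$ and the unique variances $2-1/s$ and $2-s$, for every $s$ near $1$. The model is therefore correctly specified but not identifiable. The theorem of \cite{KU} does not apply, while RQAIC has bias $O(1/n)$.

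\subsubsection{Model 2}
All latent variances are multiplied by a common $\theta\in[1,2]$, so that $\Sigma_2(\theta)=\theta\Sigma_0$ and the true value lies on the boundary. The estimator is the point of $[1,2]$ nearest to $s_n=\Sigma_0^{-1}[\Q]/p$. By Lemma \ref{field} below, $\sqrt n(s_n-1)$ converges in law to $N(0,2/p)$ and has bounded moments of all orders. Hence
\begin{align*}
b_{2,n}=\frac{np}2\E\bigl[(1-1/\hat\theta_{2,n})(s_n-\E s_n)\bigr]\longrightarrow\frac12 .
\end{align*}
The bias of QAIC tends to $1$, and that of RQAIC is $O(1/n)$.

\subsubsection{Model 3}
A single factor drives both blocks:
\begin{align*}
\Sigma_3(\lambda,\psi)=\lambda^{\otimes2}+\Diag\psi,\qquad(\lambda,\psi)\in[-2,2]^4\times[1/2,3]^4 .
\end{align*}
We check [B2]. Both $\Sigma_0$ and $\cS_3$ are invariant under changing the sign of $\X_2$ and under exchanging $\X_1$ and $\X_2$. A unique minimizer would share these invariances. The first forces $(\lambda_1,\lambda_2)=0$ or $(\lambda_3,\lambda_4)=0$, and the second then makes the minimizer diagonal. The best diagonal matrix is $2\I$. However, the block diagonal matrix with blocks $R$ and $2\I$ belongs to $\cS_3$ and lowers $D(\cdot,\Sigma_0)$ by $\log(4/3)$. Thus [B2] holds. For large $n$, QAIC underestimates the risk by at least $c\sqrt n$, whereas RQAIC has bias $O(1/\sqrt n)$.

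\section{Proofs}

We write $h$, $\cS$ and $\hat\Sigma$ for $h_n$, $\cS_m$ and $\hat\Sigma_m$, and take $n$ large. The remaining values of $n$ in Theorems \ref{main} and \ref{select} are absorbed into $C$. Positive constants $c$, $C$ and $C_L$ may change from line to line. They are uniform in the sense of Theorem \ref{main}, except in statements about a fixed model. Set
\begin{gather*}
K(A)=\hat\Sigma(A)^{-1},\qquad \bar K(A)=K(A)-K(\bar\Sigma),\qquad \omega(A)=1+\sqrt n|A-\bar\Sigma|,\\
e_n=d_m+h+n^{-1/2},\qquad \langle A,A'\rangle=\tr(\Sigma_0^{-1}A\Sigma_0^{-1}A').
\end{gather*}
Let $x_1,\dots,x_n$ be independent $N(0,\bar\Sigma)$ vectors, and put $\A_k=k^{-1}\sum_{i\le k}x_i^{\otimes2}$.

We use two standard Gaussian facts; see \cite{Mu}. First, if $z\sim N(0,\Sigma_0)$ and $A,A'\in\Sym$, then
\begin{align}
\E\bigl[\langle A,z^{\otimes2}-\Sigma_0\rangle\langle A',z^{\otimes2}-\Sigma_0\rangle\bigr]=2\langle A,A'\rangle. \label{cov}
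\end{align}
The second follows from invariance under orthogonal transformations of $\mathbb R^n$.
\begin{enumerate}
\item[(F)] If the rows of an $n\times p$ matrix $Z$ are i.i.d.\ non-degenerate centered Gaussian vectors, then $Z(Z^\top Z)^{-1/2}$ is independent of $Z^\top Z$ and is distributed as the first $p$ columns of a Haar orthogonal matrix.
\end{enumerate}

To separate the drift from the Wishart part of $\Q$, we rescale the observed Brownian increments. Put $N=\Sigma_0^{-1/2}\Lambda\bS$. Since $NN^\top=\I$, the process $w=NW$ is a standard Wiener process. Let $\bar w$ be its linear interpolation on the grid $(t_i)$, and let $\M=T^{-1}\sum_i(\Delta_iw)^{\otimes2}$. For $A\in\mathbb R^{p\times p}$, define pathwise
\begin{gather*}
W^A=W+N^\top(A-\I)\bar w,\qquad Y^A_t=Y_0+\int_0^tB(Y^A_s)\dd s+\bS W_t^A,\\
\alpha_t^A=\Sigma_0^{-1/2}\Lambda B(Y_t^A),\qquad \bar\alpha_i^A=\frac1h\int_{t_{i-1}}^{t_i}\alpha^A_t\dd t,\\
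V(A)=\frac1T\sum_{i=1}^n\Bigl\{A\Delta_iw\,(\bar\alpha_i^{A})^\top+\bar\alpha_i^A(A\Delta_iw)^\top\Bigr\}+\frac1n\sum_{i=1}^n(\bar\alpha_i^A)^{\otimes2}.
\end{gather*}
As $Y^{\I}=Y$, we have $\Sigma_0^{-1/2}\Delta_i\X=\Delta_iw+h\bar\alpha_i^{\I}$. Therefore
\begin{align}
\Sigma_0^{-1/2}\Q\Sigma_0^{-1/2}=\M+hV(\I). \label{decomp}
\end{align}

\begin{lemma}\label{field}
Under [A], for all $L\ge2$,
\begin{align}
\Bigl\|\sup_{|A|\le2\sqrt p}\ \sum_{j=0}^2|\nabla^jV(A)|\Bigr\|_L\le C_L,\qquad
\sqrt T\,\bigl\|V(\I)-\E V(\I)\bigr\|_L\le C_L. \label{Vbound}
\end{align}
Consequently, $|\bar\Sigma-\Sigma_0|\le Ch$ and $\|\omega(\Q)\|_L\le C_L$.
\end{lemma}

\begin{proof}
The path $Y^A$ is $C^4$ in $A$. For a partial derivative $\partial^\nu$ in $A$ with $1\le|\nu|\le3$,
\begin{align}
\partial^\nu Y^A_t=\int_0^t\bigl\{\nabla B(Y^A_s)\partial^\nu Y^A_s+f_{\nu,s}\bigr\}\dd s+\bS\,\partial^\nu W^A_t. \label{flow}
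\end{align}
Here $f_\nu=0$ if $|\nu|=1$. Otherwise $f_\nu$ is a finite sum of tensors $\nabla^jB(Y^A)$, $2\le j\le|\nu|$, applied to derivatives of $Y^A$ of order less than $|\nu|$. Gronwall's inequality and induction on $|\nu|$ give
\begin{align}
\|\partial^\nu Y^A_t\|_L\le C_L,\qquad
\|\partial^\nu Y^A_t-\partial^\nu Y^A_{t_{i-1}}\|_L\le C_L\sqrt h\qquad(t_{i-1}\le t\le t_i) \label{flowbound}
\end{align}
for $0\le|\nu|\le3$, uniformly in $i$ and $|A|\le2\sqrt p$. By [A](a), the same bounds hold for $\alpha^A$.

Split $\partial^\nu\bar\alpha^A_i$ into the $\mathscr F_{t_{i-1}}$-measurable variable $\partial^\nu\alpha^A_{t_{i-1}}$ and a remainder. Burkholder's inequality for the first part and H\"older's inequality for the second yield
\begin{align*}
\Bigl\|\frac1T\sum_{i=1}^n\Delta_iw\,(\partial^\nu\bar\alpha_i^A)^\top\Bigr\|_L\le C_L(T^{-1/2}+1).
\end{align*}
Hence $\|\partial^\nu V(A)\|_L\le C_L$ for $|\nu|\le3$. The Sobolev inequality on the ball, with $L>p^2$, gives the first bound in \eqref{Vbound}. The second follows because $T$ is fixed. The last assertions follow from \eqref{decomp}, since $\sqrt n\,h=\sqrt{hT}$.
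\end{proof}

The next lemma is the key step. Centering the Wishart law at $\bar\Sigma$, rather than at $\Sigma_0$, cancels the first-order effect of the drift.

\begin{lemma}\label{wishart}
Under [A], there is a non-random $C^1$ function $r=r_n$ on $\Sym$ such that $|r|\le C$,
\begin{align}
|r(A)-1|+n^{-1/2}|\nabla r(A)|\le Ch\,\omega(A)^2, \label{rbound}
\end{align}
and, for all $L>0$ and all Borel functions $f$ with $|f(A)|\le1+|A|$,
\begin{align}
\bigl|\E[f(\Q)]-\E[f(\A_n)r(\A_n)]\bigr|\le C_Ln^{-L}. \label{transfer}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: conditioning.}
The Gaussian process $W-N^\top\bar w$ is uncorrelated with every $\Delta_iw$. Together with (F), this shows that
\begin{align*}
\mathscr G=\sigma\bigl(Y_0,\ W-N^\top\bar w,\ \M^{-1/2}\bar w\bigr)
\end{align*}
is independent of $\M$. For positive definite $\Sigma$, put $\Phi(\Sigma)=V(\Sigma^{1/2}\M^{-1/2})$. Since $V(A)$ is a fixed functional of $(Y_0,W-N^\top\bar w,A\bar w)$, the random field $\Phi$ is $\mathscr G$-measurable. Moreover, $\Phi(\M)=V(\I)$.

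Let $\Xi_0$ be the $C^2$-norm of $\Phi$ on $\{|\Sigma-\I|\le1/4\}$. On the event $\{|\M-\I|\le1/4\}$, it is at most $C$ times the supremum in \eqref{Vbound}. This event is independent of $\Xi_0$ and has probability at least $1/2$, so $\|\Xi_0\|_L\le C_L$. Using the mean value theorem on the event and H\"older's inequality on its complement, we also obtain
\begin{align}
\|\Phi(\M)-\Phi(\I)\|_L\le C_Ln^{-1/2}. \label{Phi}
\end{align}
By \eqref{Vbound} and \eqref{Phi}, the $\mathscr G$-measurable variables
\begin{align*}
\Xi=1+\Xi_0+\sqrt T\,|\Phi(\I)-\E\Phi(\I)|,\qquad a=\sqrt n\,h\{\Phi(\I)-\E\Phi(\I)\}
\end{align*}
satisfy $\|\Xi\|_L\le C_L$, $|a|\le\sqrt h\,\Xi$ and $\E[a]=0$.

Put $J=(\I+h\E V(\I))^{-1/2}=\I+O(h)$ and
\begin{align*}
U_0=\sqrt n(\M-\I),\qquad U=\sqrt n\bigl(J\Sigma_0^{-1/2}\Q\Sigma_0^{-1/2}J-\I\bigr).
\end{align*}
Then \eqref{decomp} reads $U=\Psi(U_0)$, where
\begin{align*}
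\Psi(u)=J\Bigl(u+\sqrt n\,h\bigl\{\Phi(\I+u/\sqrt n)-\E\Phi(\M)\bigr\}\Bigr)J .
\end{align*}
Write $\Psi(u)=u+a+\rho(u)$. For $|u|\le\sqrt n/4$, it follows from \eqref{Phi} that
\begin{align}
|\rho(u)|\le Ch\Xi(1+|u|),\qquad|\nabla\rho(u)|+|\nabla^2\rho(u)|\le Ch\Xi. \label{rho}
\end{align}

\emph{Step 2: change of variables.}
Let $\tau=h^{-1/10}$ and $\Omega_n=\{\Xi\le\tau\}$, and note that $3\tau\le\sqrt n/4$. On $\Omega_n$ we have $|a+\rho|\le1$ and $|\nabla\rho|\le1/2$ on the ball $\{|u|\le3\tau\}$. By the contraction principle, each $z$ with $|z|<2\tau$ has a unique preimage $\psi(z)$ under $\Psi$ in that ball. The map $\psi$ is $C^2$ by the inverse function theorem, and its first two derivatives are bounded by $C$. Thus
\begin{align*}
\psi(z)=z-a-\sigma(z),
\end{align*}
where $\sigma=\rho\circ\psi$ also satisfies \eqref{rho}.

Up to a constant, the log-density of $U_0$ is
\begin{align}
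\lambda(u)=\frac{n-p-1}2\log\det\Bigl(\I+\frac u{\sqrt n}\Bigr)-\frac{\sqrt n}2\tr u. \label{density}
\end{align}
On $\{|u|\le\sqrt n/4\}$ we have $|\nabla\lambda(u)|\le C(1+|u|)$ and $|\nabla^2\lambda|+|\nabla^3\lambda|\le C$. Let $f$ be bounded and vanish outside $\{|z|<2\tau\}$. Conditioning on $\mathscr G$ and changing variables, we get
\begin{align}
\E\bigl[f(U)1_{\Omega_n}1_{\{|U_0|\le3\tau\}}\bigr]=\E\bigl[f(U_0)r_0(U_0)\bigr], \label{change}
\end{align}
where
\begin{align*}
r_0(z)=\E\bigl[1_{\Omega_n}e^{\gamma(z)}\bigr],\qquad
\gamma(z)=\lambda(\psi(z))-\lambda(z)+\log\det\nabla\psi(z).
\end{align*}

\emph{Step 3: cancellation.}
Set $\gamma_0(z)=-\nabla\lambda(z)[a]$. On $\Omega_n$ and for $|z|<2\tau$, we have $|\psi(z)-z|\le C\sqrt h\,\Xi$. Taylor's formula for $\lambda$ and $\nabla\lambda$, together with the bounds on $\sigma$, gives
\begin{align*}
|\gamma-\gamma_0|+|\nabla(\gamma-\gamma_0)|&\le Ch\Xi^2(1+|z|)^2,\\
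|\gamma_0|+|\nabla\gamma_0|&\le C\sqrt h\,\Xi(1+|z|)\le Ch^{3/10}.
\end{align*}
Hence $e^\gamma-1-\gamma_0$ and its gradient are bounded by $Ch\Xi^2(1+|z|)^2$. Furthermore, $\PP(\Omega_n^c)$ and $\E[a1_{\Omega_n}]=-\E[a1_{\Omega_n^c}]$ are $O(h^L)$ for every $L$. Taking expectations, we conclude that
\begin{align}
|r_0(z)-1|+|\nabla r_0(z)|\le Ch(1+|z|)^2\qquad(|z|<2\tau). \label{r0}
\end{align}

Choose a smooth function $\chi:\Sym\to[0,1]$ that equals $1$ on $\{|z|\le1\}$ and is supported in $\{|z|<2\}$. Then $r_1(z)=1+\chi(z/\tau)(r_0(z)-1)$ is bounded by $C$ and satisfies \eqref{r0} everywhere. The event $\Omega_n\cap\{|U_0|\le\tau-1\}$ has probability $1-O(h^L)$, and $|U|\le\tau$ on it. Applying \eqref{change} to $f\chi(\cdot/\tau)$, we obtain
\begin{align*}
\bigl|\E[f(U)]-\E[f(U_0)r_1(U_0)]\bigr|\le C_Lh^L\sup|f|
\end{align*}
for every bounded Borel function $f$.

Finally, $J_1=\Sigma_0^{1/2}J^{-1}$ satisfies $J_1J_1^\top=\bar\Sigma$. The affine map $z\mapsto J_1(\I+z/\sqrt n)J_1^\top$ therefore sends $U$ to $\Q$, and $U_0$ to a copy of $\A_n$. Let $r$ be the composition of $r_1$ with the inverse of this map. This gives \eqref{rbound}, and \eqref{transfer} for $|f|\le1$. For general $f$, apply the bounded case to $f1_{\{|A|\le n\}}/(1+n)$, and use the bounded moments of $\Q$ and $\A_n$ for the rest.
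\end{proof}

The only estimates on the estimator needed for Theorem \ref{main} are the following. Put
\begin{align*}
\bar D(\Sigma,A)=D(\Sigma,A)-D(\hat\Sigma(\bar\Sigma),A),\qquad \ell(A)=n\bar D(\hat\Sigma(A),\bar\Sigma).
\end{align*}

\begin{lemma}\label{det}
Under [A], for all $A\in\Sym$,
\begin{gather*}
|K(A)-\Sigma_0^{-1}|\le C(d_m+|A-\Sigma_0|),\\
|\bar K(A)|\le Ce_n\omega(A),\qquad 0\le\ell(A)\le C\sqrt n\,e_n\omega(A)^2.
\end{gather*}
\end{lemma}

\begin{proof}
Since $K$ is bounded, it suffices to prove the first bound when $|A-\Sigma_0|\le1/(2C_0)$. Such $A$ lie in a fixed compact set of positive definite matrices. If $\lambda_j$ are the eigenvalues of $\Sigma^{-1}A$, then $D(\Sigma,A)-D(A,A)=\sum_j(\lambda_j-1-\log\lambda_j)$. Hence
\begin{align}
c|\Sigma-A|^2\le D(\Sigma,A)-D(A,A)\le C|\Sigma-A|^2\qquad(\Sigma\in\cS). \label{quad}
\end{align}
Thus $|\hat\Sigma(A)-A|\le C\min_{\Sigma\in\cS}|\Sigma-A|\le C(d_m+|A-\Sigma_0|)$, which proves the first bound. The second follows from it and from $|\bar\Sigma-\Sigma_0|\le Ch$. For the third, $\ell\ge0$ by the definition of $\hat\Sigma(\bar\Sigma)$, and $\bar D(\hat\Sigma(A),A)\le0$ gives $\ell(A)\le n\bar K(A)[\bar\Sigma-A]$.
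\end{proof}

\begin{lemma}\label{hell}
For every Borel function $f$ with $f(\A_n),f(\A_{n-1})\in L^2$,
\begin{align*}
\bigl|\E f(\A_n)-\E f(\A_{n-1})\bigr|\le\frac Cn\bigl(\|f(\A_n)\|_2+\|f(\A_{n-1})\|_2\bigr).
\end{align*}
\end{lemma}

\begin{proof}
After a linear change of variables we may take $\bar\Sigma=\I$. With $\Gamma_p$ the multivariate gamma function, $\A_k$ has density
\begin{align*}
\pi_k(A)=(\det A)^{-\frac{p+1}2}\exp\Bigl\{\frac k2(\log\det A-\tr A)-\kappa(k)\Bigr\},\qquad
\kappa(k)=\log\Gamma_p\Bigl(\frac k2\Bigr)-\frac{kp}2\log\frac k2 .
\end{align*}
Because $(\log\Gamma)''(x)=1/x+O(x^{-2})$, we have $\kappa''(k)=O(k^{-2})$. It follows that
\begin{align*}
\int\sqrt{\pi_n\pi_{n-1}}=\exp\Bigl\{\kappa\Bigl(n-\frac12\Bigr)-\frac{\kappa(n)+\kappa(n-1)}2\Bigr\}=1+O(n^{-2}).
\end{align*}
Hence $\int(\sqrt{\pi_n}-\sqrt{\pi_{n-1}})^2=O(n^{-2})$, and the Cauchy--Schwarz inequality completes the proof.
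\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
The function $D$ is affine in its second argument, $\E_v[\Q^+]=\Q$ and $\E[\Q]=\bar\Sigma$. By \eqref{risk}, the bias of RQAIC therefore equals $\E[f(\Q)]$, where
\begin{align*}
f(A)=n\E_v\bigl[\bar D(\hat\Sigma(A^-),A^+)\bigr]-\ell(A).
\end{align*}
Since $|f(A)|\le Cn(1+|A|)$, Lemma \ref{wishart} shows that the bias is $\E[f(\A_n)r(\A_n)]+O(n^{-1})$.

By (F), the triple $(\A_n,\A_n^+,\A_n^-)$ has the same law as $(\A_n,x_n^{\otimes2},\A_{n-1})$. Hence
\begin{align*}
\E[f(\A_n)r(\A_n)]
&=\E\Bigl[r(\A_n)\Bigl\{n\bar K(\A_{n-1})[x_n^{\otimes2}-\bar\Sigma]+\ell(\A_{n-1})-\ell(\A_n)\Bigr\}\Bigr]\\
&=\mathrm D_1+\mathrm D_2+\mathrm D_3,
\end{align*}
where
\begin{align*}
\mathrm D_1&=n\E\Bigl[\{r(\A_n)-r(\A_{n-1})\}\,\bar K(\A_{n-1})[x_n^{\otimes2}-\bar\Sigma]\Bigr],\\
\mathrm D_2&=\E\bigl[\{r(\A_n)-1\}\{\ell(\A_{n-1})-\ell(\A_n)\}\bigr],\\
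\mathrm D_3&=\E[\ell(\A_{n-1})]-\E[\ell(\A_n)].
\end{align*}
The term subtracted in $\mathrm D_1$ has mean zero, because $x_n^{\otimes2}-\bar\Sigma$ is centered and independent of $\A_{n-1}$.

The variables $\omega(\A_n)$, $\omega(\A_{n-1})$ and $|x_n|$ have bounded moments of all orders. From $\A_n-\A_{n-1}=(x_n^{\otimes2}-\A_{n-1})/n$ and \eqref{rbound}, we get
\begin{align*}
|r(\A_n)-r(\A_{n-1})|\le\frac{Ch}{\sqrt n}\{\omega(\A_n)+\omega(\A_{n-1})\}^2\,|x_n^{\otimes2}-\A_{n-1}|.
\end{align*}
Lemma \ref{det} and \eqref{rbound} now give $|\mathrm D_1|+|\mathrm D_2|\le C\sqrt n\,he_n$. Lemmas \ref{det} and \ref{hell} give $|\mathrm D_3|\le Ce_n/\sqrt n$. Since $1/n\le Ch$, we arrive at
\begin{align}
\bigl|\E[\RQ(\X_n,m)]-\mathrm R_{m,n}\bigr|\le C\sqrt n\,he_n=Ch\bigl\{1+\sqrt n(d_m+h)\bigr\}. \label{general}
\end{align}
Substituting $h=T/n$ proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{compare}}]
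By definition,
\begin{align}
b_{m,n}=-\frac n2\E\bigl[K(\Q)[\Q-\bar\Sigma]\bigr]=-\frac n2\E\bigl[\bar K(\Q)[\Q-\bar\Sigma]\bigr]. \label{b}
\end{align}
Let $\varDelta=(K(\Q^-)-K(\Q))[\Q^+-\Q]$. Since $\Q-\Q^-=(\Q^+-\Q)/(n-1)$, the minimizing properties of $\hat\Sigma(\Q)$ and $\hat\Sigma(\Q^-)$ imply
\begin{align*}
0\le D(\hat\Sigma(\Q^-),\Q)-D(\hat\Sigma(\Q),\Q)\le\frac{\varDelta}{n-1}.
\end{align*}
The integrand in \eqref{qhat} is this difference plus $\varDelta$. Therefore
\begin{align}
0\le\frac n2\E_v[\varDelta]\le\hat q_{m,n}\le\frac n{n-1}\cdot\frac n2\E_v[\varDelta]. \label{sandwich}
\end{align}

(a) By compactness and [B1], all minimizers of $\theta\mapsto D(\Sigma_m(\theta),A)$ tend to $\theta_{m,0}$ as $A\to\Sigma_0$. The Hessian at $(\theta_{m,0},\Sigma_0)$ is the positive definite matrix $(\langle\partial_i\Sigma_m,\partial_j\Sigma_m\rangle)_{ij}$. By the implicit function theorem, $\hat\Sigma$ is $C^3$ near $\Sigma_0$. Differentiating the likelihood equations shows that $\nabla\hat\Sigma(\Sigma_0)=\Pi$, the $\langle\cdot,\cdot\rangle$-orthogonal projection onto the span of the matrices $\partial_i\Sigma_m(\theta_{m,0})$. For $A$ near $\Sigma_0$ and $z\sim N(0,A)$, define
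\begin{align*}
q(A)=-\frac12\E\Bigl[\bigl(\nabla K(A)(z^{\otimes2}-A)\bigr)[z^{\otimes2}-A]\Bigr].
\end{align*}
This function is Lipschitz near $\Sigma_0$, and $q(\Sigma_0)=\tr\Pi=q_m$ by \eqref{cov}.

As $K$ is bounded, we have $|\bar K(A)|\le C|A-\bar\Sigma|$ for all $A$. For the same reason, the second-order Taylor expansion of $\bar K$ at $\bar\Sigma$ has remainder $O(|A-\bar\Sigma|^3)$ for all $A$. By the first fact and Lemma \ref{wishart}, replacing $\Q$ with $\A_n$ in the last expression of \eqref{b} changes it by $O(h)$. The third moments of the entries of $\A_n-\bar\Sigma$ are $O(n^{-2})$, and so is $\E|\A_n-\bar\Sigma|^4$. The expansion thus gives
\begin{align}
b_{m,n}=q(\bar\Sigma)+O(n^{-1})+O(h)=q_m+O(h). \label{regular}
\end{align}
The moments of $v$ converge to those of $N(0,\I)$. A first-order expansion of $K$ at $\Q$ therefore gives $\frac n2\E_v[\varDelta]=q(\Q)+o(1)$, uniformly for $\Q$ near $\Sigma_0$. Since $\Q\stackrel p\longrightarrow\Sigma_0$, the claim on $\hat q_{m,n}$ follows from \eqref{sandwich}.

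(b) Let $K_1^{-1}\neq K_2^{-1}$ minimize $D(\cdot,\Sigma_0)$ over $\cS$. For $j=1,2$, we have
\begin{align*}
D(\hat\Sigma(\Q),\Q)\le D(K_j^{-1},\Q),\qquad D(\hat\Sigma(\Q),\Sigma_0)\ge D(K_j^{-1},\Sigma_0).
\end{align*}
Subtracting gives $K(\Q)[\Q-\Sigma_0]\le\min_jK_j[\Q-\Sigma_0]$. By \eqref{b} and $\bar\Sigma-\Sigma_0=O(1/n)$,
\begin{align*}
b_{m,n}\ge\frac n4\E\bigl|(K_1-K_2)[\Q-\Sigma_0]\bigr|-C.
\end{align*}
By \eqref{decomp}, $\sqrt n(K_1-K_2)[\Q-\Sigma_0]$ has a non-degenerate normal limit, and Fatou's lemma gives the result.
\end{proof}

For the lower bound, we need to know that the mean of $K$ responds to a small change of the Wishart scale. Let $n\A^\circ$ be Wishart with $n$ degrees of freedom and scale $\Sigma_0$, and set
\begin{align*}
U^\circ=\sqrt n(\A^\circ-\Sigma_0),\qquad g(u)=-\frac1{e_n}\bigl\{K(\Sigma_0+u/\sqrt n)-K(\Sigma_0)\bigr\}.
\end{align*}
Lemma \ref{det} shows that $|g(u)|\le C(1+|u|)$.

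\begin{lemma}\label{convex}
Assume [A], fix $\Sigma_0$, and suppose that one of the following holds.
\begin{enumerate}
\item[(i)] $\cS$ is a fixed set as in Theorem \ref{lower}(a).
\item[(ii)] $\cS$ may depend on $n$, and $D(\cdot,\Sigma_0)$ has two minimizers over $\cS$ at distance at least $c_1e_n$, where $c_1>0$ is fixed.
\end{enumerate}
Then, for large $n$, there is a unit vector $x$ such that $H=x^{\otimes2}$ satisfies
\begin{align*}
\E\bigl[g(U^\circ)[H]\,\langle H,U^\circ\rangle\bigr]\ge c.
\end{align*}
In case (ii), $c$ and the threshold for $n$ depend on $\cS$ only through $c_1$ and $C_0$.
\end{lemma}

\begin{proof}
The function $\phi(A)=-\min_{\Sigma\in\cS}D(\Sigma,A)$ is convex, with subgradient $-K(A)$. Hence
\begin{align*}
\varphi(u)=\frac1{e_n}\Bigl(\sqrt n\bigl\{\phi(\Sigma_0+u/\sqrt n)-\phi(\Sigma_0)\bigr\}+K(\Sigma_0)[u]\Bigr)
\end{align*}
is convex and non-negative, vanishes at $0$, and has subgradient $g$. For each $\Sigma\in\cS$,
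\begin{align}
e_n\varphi(u)\ge\bigl(K(\Sigma_0)-\Sigma^{-1}\bigr)[u]-\sqrt n\bigl\{D(\Sigma,\Sigma_0)+\phi(\Sigma_0)\bigr\}. \label{minor}
\end{align}
Let $x$ be a unit eigenvector of $K(\Sigma_0)-\Sigma^{-1}$ whose eigenvalue has the largest modulus. For one of $u=\pm H$, the first term on the right of \eqref{minor} is at least $|K(\Sigma_0)-\Sigma^{-1}|/\sqrt p$.

In case (ii), take for $\Sigma$ a minimizer with $|K(\Sigma_0)-\Sigma^{-1}|\ge ce_n$; the second term in \eqref{minor} then vanishes. In case (i), $K(\Sigma_0)=\Sigma_0^{-1}$. For fixed $s>0$ and large $n$, connectedness provides $\Sigma\in\cS$ with $|\Sigma_0^{-1}-\Sigma^{-1}|=s/\sqrt n$. By \eqref{quad}, the right side of \eqref{minor} is then at least $(s/\sqrt p-Cs^2)/\sqrt n$, and we choose $s$ small. In both cases,
\begin{align*}
\varphi(H)+\varphi(-H)-2\varphi(0)\ge c.
\end{align*}
By the bound on $g$, there is $c_2>0$ such that
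\begin{align}
\varphi(z+H)+\varphi(z-H)-2\varphi(z)\ge c/2\qquad(|z|\le c_2). \label{second}
\end{align}

Let $G$ be the centered Gaussian element of $\Sym$ with covariance \eqref{cov}. Write $G=tH+G'$ with $t=\langle H,G\rangle/\langle H,H\rangle$. Then $t\sim N(0,2/\langle H,H\rangle)$ is independent of $G'$; denote its density by $\varrho$. For the convex function $\varphi_z(t)=\varphi(z+tH)$, Gaussian integration by parts gives
\begin{align*}
\E\bigl[g(G)[H]\langle H,G\rangle\bigm|G'=z\bigr]
&=2\int\varrho(t)\,\varphi_z''(\dd t)\\
&\ge c\,\varphi_z''([-1,1])\ge c\{\varphi_z(1)+\varphi_z(-1)-2\varphi_z(0)\}\ge0.
\end{align*}
Since $\PP(|G'|\le c_2)\ge c$, it follows from \eqref{second} that $\E[g(G)[H]\langle H,G\rangle]\ge c$.

By \eqref{density} and Stirling's formula, the density of $U^\circ$ converges pointwise to that of $G$, so the laws converge in total variation. The fourth moments of $U^\circ$ are bounded, and the integrand is at most $C(1+|u|)^2$ in modulus. Replacing $G$ with $U^\circ$ therefore changes the expectation by $o(1)$, uniformly in $g$ and $x$.
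\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
We first show that, in either case of Lemma \ref{convex},
\begin{align}
\beta_{m,n}\ge ce_n/\sqrt n. \label{lb}
\end{align}
Let $x$ and $H$ be as in that lemma. Since $\Lambda$ has rank $p$, there is $c_3>0$, independent of $x$, such that $\Lambda y=c_3x$ for some $y$ with $|y|\le1$. Let $P_0$ and $P_1$ correspond to $Y_0=0$ and $Y_0=y$. Then $P_{1/2}=(P_0+P_1)/2$ also belongs to $\mathcal P$. Write $\E_j$ for expectation under $P_j$, and $\bar\Sigma_j=\E_j[\Q]$.

The expectation of a statistic is affine in $P$. The only term of \eqref{risk} that is not affine is $n(\E_PK(\Q))[\E_P\Q]$. Consequently,
\begin{align}
\begin{split}
2\beta_{m,n}&\ge\Bigl|\frac{\mathrm R_{m,n}(P_0)+\mathrm R_{m,n}(P_1)}2-\mathrm R_{m,n}(P_{1/2})\Bigr|\\
&=\frac n4\Bigl|\bigl(\E_1K(\Q)-\E_0K(\Q)\bigr)[\bar\Sigma_1-\bar\Sigma_0]\Bigr|.
\end{split}\label{gap}
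\end{align}
Under $P_0$ the process $\X$ is centered, and $P_1$ is obtained by adding $c_3e^{-t}x$ to it. Thus
\begin{align*}
\bar\Sigma_1-\bar\Sigma_0=\kappa_nH,\qquad \kappa_n=\frac{c_3^2}T\sum_{i=1}^n(e^{-t_i}-e^{-t_{i-1}})^2,
\end{align*}
and $n\kappa_n$ has a positive limit.

Recall that $\bar\Sigma_j-\Sigma_0=O(1/n)$. The log-likelihood ratio of the Wishart laws with scales $\bar\Sigma_j$ and $\Sigma_0$ is
\begin{align*}
-\frac n2\bigl\{D(\bar\Sigma_j,\A^\circ)-D(\Sigma_0,\A^\circ)\bigr\}
=\frac{\sqrt n}2\langle\bar\Sigma_j-\Sigma_0,U^\circ\rangle+O\Bigl(\frac{1+|U^\circ|}n\Bigr).
\end{align*}
As $\E e^{|U^\circ|}$ is bounded for large $n$, the likelihood ratio equals $1+\frac{\sqrt n}2\langle\bar\Sigma_j-\Sigma_0,U^\circ\rangle$ up to $O(1/n)$ in $L^2$. Let $f(A)=g(\sqrt n(A-\Sigma_0))[H]$, so that $|f|\le C\omega$ under both laws. By Lemma \ref{wishart}, $\E_jf(\Q)$ differs by $O(1/n)$ from its Wishart counterpart with scale $\bar\Sigma_j$. Lemma \ref{convex} now gives
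\begin{align*}
\E_1f(\Q)-\E_0f(\Q)=\frac{\sqrt n\,\kappa_n}2\E\bigl[g(U^\circ)[H]\langle H,U^\circ\rangle\bigr]+O(1/n)\ge\frac c{\sqrt n}.
\end{align*}
The right side of \eqref{gap} equals $\frac14n\kappa_ne_n|\E_1f(\Q)-\E_0f(\Q)|$, which proves \eqref{lb}.

Part (a) is case (i). Under [B2] we have $d_m>0$ and $e_n$ is bounded, so part (b) follows from case (ii).

For (c), if $d\le n^{-1/2}$, apply (a) to $\cS=\{\theta\Sigma_0:1\le\theta\le2\}$. Otherwise let $s=d/(1+|\Sigma_0|)$ and
\begin{align*}
\cS=\{\theta_-\Sigma_0,\ \theta_+\Sigma_0\},\qquad\theta_-=\frac{1-e^{-s}}s,\qquad\theta_+=\frac{e^s-1}s .
\end{align*}
Both models arise by rescaling the latent volatilities, and they satisfy [A] with a common constant. Since $\log\theta_-+1/\theta_-=\log\theta_++1/\theta_+$, both points of the second model minimize $D(\cdot,\Sigma_0)$. Moreover, $s/3\le1-\theta_-\le s/2\le\theta_+-1$. Hence $cd\le d_m\le d$, the two points are at distance at least $cd$, and $cd\le e_n\le Cd$. Case (ii) applies with a constant independent of $n$ and $d$, and \eqref{lb} completes the proof.
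\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{select}}]
Let $d_{m^*}=0$. By \eqref{b} and Lemmas \ref{field} and \ref{det}, $|b_{m^*,n}|\le C$. The bias of RQAIC equals $2(\E[\hat q_{m^*,n}]-b_{m^*,n})$, so Theorem \ref{main} gives $\E[\hat q_{m^*,n}]\le C$. For $\Sigma\in\cS_m$, \eqref{quad} yields
\begin{align*}
D(\Sigma,\Q)-D(\Sigma_0,\Q)&\ge c|\Sigma-\Sigma_0|^2-C|\Sigma-\Sigma_0||\Q-\Sigma_0|\\
&\ge cd_m^2-C|\Q-\Sigma_0|^2.
\end{align*}
Since $\hat q_{m,n}\ge0$ and $\Sigma_0\in\cS_{m^*}$, the event $\{\hat m_n=m\}$ implies
\begin{align*}
cnd_m^2\le Cn|\Q-\Sigma_0|^2+2\hat q_{m^*,n}.
\end{align*}
The right side is non-negative and has bounded mean. Markov's inequality finishes the proof.
\end{proof}

\section{Appendix}

\subsection{Ergodic case}
We now let $T=nh_n$ depend on $n$. The condition on the drift below is stronger than the ergodicity assumed in the Appendix of \cite{KU}.
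\begin{enumerate}
\item[\textbf{[C]}] There are $c_0,\epsilon>0$ such that $u^\top\nabla B(y)u\le-c_0|u|^2$ for all $u$ and $y$, and $n^{-1}\le h_n\le n^{-\epsilon}$.
\end{enumerate}

\begin{theorem}\label{ergodic}
Under [A] and [C],
\begin{align*}
\bigl|\E[\RQ(\X_n,m)]-\mathrm R_{m,n}\bigr|\le Ch_n\bigl\{1+\sqrt n(d_m+h_n)\bigr\},
\end{align*}
where $C$ depends only on the constants in [A] and [C] and on the dimensions. If, in addition, the models are fixed and [B1] holds, then $b_{m,n}=q_m+O(h_n)$.
\end{theorem}

Thus RQAIC is asymptotically unbiased for all candidates when $nh_n^2\to0$, and for all correctly specified candidates when $nh_n^4\to0$. No optimality is claimed in this regime.

\begin{proof}
Apart from Lemma \ref{field}, the proofs of \eqref{general} and \eqref{regular} use only the inequalities $c/n\le h\le Cn^{-\epsilon}$. It therefore suffices to prove \eqref{Vbound} uniformly in $T\ge1$.

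For $0\le|\nu|\le3$, the process $z_t=\partial^\nu Y_t^A$ solves
\begin{align*}
\dd z_t=(G_tz_t+f_t)\dd t+\bS\,\dd(\partial^\nu W^A_t),
\end{align*}
where $|G_t|\le C_0$ and $u^\top G_tu\le-c_0|u|^2$. For $|\nu|\ge1$ this is \eqref{flow}. For $\nu=0$, take $G_t=\int_0^1\nabla B(sY_t^A)\dd s$ and $f_t=B(0)$. The centered Gaussian process $O_t=\int_0^te^{s-t}\bS\,\dd(\partial^\nu W_s^A)$ has bounded variance. Indeed, integrating a function against $\bar w$ amounts to integrating its averages over the grid intervals against $w$, and averaging does not increase the $L^2$-norm. Since $(z-O)'=G(z-O)+(G+\I)O+f$,
\begin{align*}
|z_t-O_t|\le e^{-c_0t}|z_0|+\int_0^te^{-c_0(t-s)}\bigl(C|O_s|+|f_s|\bigr)\dd s.
\end{align*}
Induction on $|\nu|$ gives \eqref{flowbound} uniformly in $T$. The first bound in \eqref{Vbound} then follows as before.

For the second bound, take $A=\I$ and write
\begin{align*}
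V(\I)&=\frac1T\sum_{i=1}^n\bigl\{\Delta_iw\,\alpha_{t_{i-1}}^\top+\alpha_{t_{i-1}}\Delta_iw^\top\bigr\}+\frac1n\sum_{i=1}^nF_i,\\
F_i&=\frac1h\bigl\{\Delta_iw(\bar\alpha_i-\alpha_{t_{i-1}})^\top+(\bar\alpha_i-\alpha_{t_{i-1}})\Delta_iw^\top\bigr\}+\bar\alpha_i^{\otimes2}.
\end{align*}
By Burkholder's inequality, the first term of $V(\I)$ is $O(T^{-1/2})$ in $L^L$. We have $\|F_i\|_L\le C_L$, and the Markov property gives $\E[F_i|\mathscr F_{t_{i-1}}]=\bar F(Y_{t_{i-1}})$ for a function $\bar F$. Replacing each $F_i$ with $\bar F(Y_{t_{i-1}})$ thus changes $V(\I)$ by $O(n^{-1/2})$ in $L^L$.

Let $Y(y)$ be the solution of \eqref{sde} started at $y$. Then $|\nabla_yY_t(y)|\le Ce^{-c_0t}$ and $\|Y_t(y)\|_L\le C_L(1+|y|)$. For $t\le h$, [A] also gives
\begin{align*}
\bigl\|\nabla_y\{B(Y_t(y))-B(y)\}\bigr\|_2\le C\sqrt h\,(1+|y|)^C,
\end{align*}
whence $|\nabla\bar F(y)|\le C(1+|y|)^C$. The functions $\Upsilon_j(y)=\sum_{i=0}^{n-1-j}\E\bar F(Y_{ih}(y))$ therefore satisfy $|\nabla\Upsilon_j(y)|\le Ch^{-1}(1+|y|)^C$. By the Markov property,
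\begin{align*}
\sum_{i=0}^{n-1}\bigl\{\bar F(Y_{t_i})-\E\bar F(Y_{t_i})\bigr\}
=\bigl\{\Upsilon_0(Y_0)-\E\Upsilon_0(Y_0)\bigr\}+\sum_{j=1}^{n-1}\bigl\{\Upsilon_j(Y_{t_j})-\E[\Upsilon_j(Y_{t_j})|\mathscr F_{t_{j-1}}]\bigr\}.
\end{align*}
In $L^L$, the first term on the right is $O(h^{-1})$, and each martingale difference is $O(h^{-1/2})$ by \eqref{flowbound}. After division by $n$, Burkholder's inequality bounds the whole expression by $C_L(T^{-1}+T^{-1/2})$. This proves the second bound in \eqref{Vbound}, and hence the theorem.
\end{proof}

\end{document}
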